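\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\MA}{MA}

\begin{document}

\title[The Size of Normal Form Solutions]{The Size of Normal Form Solutions for Decision Trees with Credal Sets of Bounded Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{backward induction; decision tree; credal set; E-admissibility; maximality; parametric optimization; imprecise probability}

\begin{abstract}
Normal form backward induction solves a decision tree by storing all optimal strategies of every subtree. We ask how many there can be when the tree has $m$ binary decisions and the credal set has dimension $d\le m$. For E-admissibility, and almost all rewards, we show that there are at most $(32m/d)^{3.33d}$. So, backward induction takes polynomial time when the credal set is spanned by a bounded number of mass functions, whereas under maximality two mass functions can leave $2^m$ strategies optimal. One might expect the true order to be $m^d$, as it is for $d=1$ and for a single round of decisions. We show that this fails for every $d\ge2$: three mass functions can yield on the order of $m^{2.003}$ E-admissible strategies, and in general the exponent is at least $1.001d$.
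\end{abstract}

\maketitle

\section{Introduction}

A subject who maximizes expected utility can solve a decision tree while remembering one number per node. If her beliefs are described by a set of probabilities, or \emph{credal set} \cite{levi,walley}, then she must remember more, since many strategies can be optimal without being equivalent.

Huntley and Troffaes \cite{ht} studied \emph{normal form backward induction}, which passes whole sets of optimal strategies from the leaves to the root (see also \cite{dct,kikuti}). They proved that the method is exact for maximality and for E-admissibility. They also warned that the stored sets may become unmanageable, unless the tree or the imprecision is small. In this paper, we ask how large these sets can get.

We measure the tree by its number $m$ of binary decisions, and the credal set by its dimension $d$. The dimension can be small even when the possibility space is huge and the probability intervals are wide. It is at most $d$ if the subject pools the opinions of $d+1$ experts. It is also at most $d$ if she combines a precise likelihood with an imprecise prior on $d+1$ hypotheses, however many observations she makes.

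Let $S(m,d)$ be the largest possible number of E-admissible strategies, once accidental ties are excluded. Our main result is that, for an absolute constant $c>0$ and all $2\le d\le m$,
\begin{equation}\label{eq:main}
 (cm/d)^{1.001d}\le S(m,d)\le(32m/d)^{3.33d}.
\end{equation}

Each half has its own interest. The upper bound makes backward induction with E-admissibility a polynomial time method in fixed dimension, for trees of any shape. The lower bound refutes a natural guess. If each decision cut the credal set along a hyperplane, then there would be at most $\sum_{j\le d}\binom mj=O(m^d)$ optimal strategies. In a tree, the cut made by a decision is bent by all later decisions. We show that this bending raises the exponent, although by no more than a constant factor.

The closest earlier results come from parametric optimization, since our problem amounts to counting shortest paths in a series-parallel graph whose weights depend on $d$ parameters. For $d=1$, the count is linear, as observed by Correa et al.~\cite{correa} and, in terms of planar shadows of Newton polytopes, by Hrube\v s and Yehudayoff \cite{hy}. For a chance node followed by one round of decisions, Mont\'ufar, Ren and Zhang \cite[Thm.~3.6]{mrz} found the exact maximum, which is at most $\sum_{j\le d}\binom mj$. For general acyclic graphs, quasi-polynomial bounds are known for $d=2$ \cite{gr} and for every fixed $d$ \cite{bfp}. No bound of that generality can be polynomial, even for $d=1$ \cite{carstensen}. The polynomial bounds obtained from lattice polytopes \cite{ps} need small integer coefficients, so do not cover arbitrary rewards and probabilities. For trees with $d\ge2$, we know of no earlier polynomial bound, and of no earlier example growing faster than $m^d$.

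Section~\ref{sec:trees} fixes the setting, and Section~\ref{sec:value} restates the problem in terms of convex functions. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of Eq.~\eqref{eq:main}, and can be read independently. Section~\ref{sec:application} draws the consequences for backward induction, and Section~\ref{sec:conclusion} discusses what is left open. Two general lemmas are proved in the Appendix.

\section{Decision Trees and Credal Sets}\label{sec:trees}

\subsection{Definitions and Notation}

We adopt the assumptions of \cite{ht}. The possibility space $\Omega$ is finite, and the credal set $\M$ is a non-empty closed convex set of strictly positive mass functions on $\Omega$. Its \emph{dimension} is that of its affine hull.

A \emph{decision tree} $T$ is a finite rooted tree of decision nodes, chance nodes, and leaves. The arcs out of a chance node are labelled by a partition of $\Omega$, and each leaf $\lambda$ carries a real reward $r_\lambda$. For a node $N$, let $\ev(N)$ be the intersection of the events on the path to $N$. All trees are \emph{consistent}, meaning that every $\ev(N)$ is non-empty.

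A \emph{strategy}, or normal form decision, keeps one arc at each decision node that it reaches, and all arcs at each chance node that it reaches. We identify it with its set of leaves. The \emph{value} of a strategy $\sigma$ of the subtree at $N$ is
\[
 P_\sigma(p)=\sum_{\lambda\in\sigma}r_\lambda\,p(\ev(\lambda)).
\]
This is affine in $p$. The expected reward of $\sigma$ given $\ev(N)$ is $P_\sigma(p)/p(\ev(N))$, so comparing conditional expectations is the same as comparing values.

Any decision node can be replaced by a chain of binary ones. So can any chance node, by asking about its events one at a time. This changes neither the strategies nor their values, so we take trees to be binary unless stated otherwise. We write $m(T)$ for the number of binary decision nodes; a decision between $a$ arcs contributes $a-1$. There are at most $2^{m(T)}$ strategies.

\subsection{Optimality}

A strategy $\sigma$ is \emph{E-admissible} if it has the largest value under some $p\in\M$. It is \emph{maximal} if no single strategy has a strictly larger value under all $p\in\M$.

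At each node, normal form backward induction forms the strategies that can be assembled from those retained at the children, and retains the ones that are optimal among these. For E-admissibility and for maximality, it retains exactly the optimal strategies of the subtree at that node \cite[Sec.~5]{ht}.

\subsection{Ties}

If all rewards are equal, then every strategy is E-admissible, so a useful count must exclude such coincidences.

\begin{definition}
The pair $(T,\M)$ is \emph{non-degenerate} if, in the subtree at every node, each E-admissible strategy is the unique best strategy under some $p\in\M$. For $m,d\ge1$, let $S(m,d)$ be the largest number of E-admissible strategies of a non-degenerate pair with $m(T)\le m$ and $\dim\M\le d$.
\end{definition}

\begin{lemma}\label{lem:ties}
Fix $\M$, and fix $T$ apart from its rewards. Then $(T,\M)$ is non-degenerate for Lebesgue almost all rewards.
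\end{lemma}

\begin{proof}
Take a subtree with at least two strategies, and one of its strategies $\sigma$. We must show that
\[
 \max_{p\in\M}\min_{\rho\ne\sigma}\bigl(P_\sigma(p)-P_\rho(p)\bigr),
\]
which is continuous in the rewards, is almost never zero. Adding $t>0$ to the rewards in $\sigma$ raises $P_\sigma(p)-P_\rho(p)$ by $t\sum_{\lambda\in\sigma\setminus\rho}p(\ev(\lambda))$. This is positive, since $\sigma$ has a leaf outside $\rho$. So, the displayed quantity vanishes at most once on each line in this direction, and Fubini's theorem applies.
\end{proof}

We return to degenerate problems in Corollary~\ref{cor:ties}.

\subsection{Example}

In the lake district problem of \cite{ht}, a walker who carries a waterproof gets $10$ if it rains and $15$ otherwise. Without it, she gets $5$ and $20$. Before choosing, she may buy a forecast. Suppose that the forecast costs $1/2$ and is right with probability $0.8$ in either weather, and that the probability $x$ of rain lies in $[0.1,0.9]$. Then $m=4$ and $d=1$, and the best value is
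\[
 \max\bigl\{\max(3+5x,\,4)+\max(12-10x,\,16-15x)-\tfrac12,\ \max(15-5x,\,20-15x)\bigr\}.
\]
This function has three affine pieces, and three of the six strategies are E-admissible. Leaving the waterproof is best for $x<0.3$, following the forecast is best for $0.3<x<0.7$, and taking the waterproof is best for $x>0.7$.

\section{Value Functions}\label{sec:value}

The example suggests counting affine pieces rather than strategies. Let $f$ be a maximum of finitely many affine functions on $\reals^d$. A \emph{piece} of $f$ is an affine function that agrees with $f$ on a non-empty open set. Its \emph{region} is the interior of the set where they agree. Regions are convex and pairwise disjoint, and $R(f)$ denotes their number.

\begin{definition}
A \emph{formula} on $\reals^d$ is a binary tree whose leaves are affine functions, and whose other nodes are labelled $+$ or $\max$. We write $|f|$ for the number of leaves of a formula $f$, and $m(f)$ for its number of $\max$ nodes.
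\end{definition}

We use the same symbol for a formula and for the function it computes. Strategies are defined as before, with $\max$ nodes as decision nodes and $+$ nodes as chance nodes. If $P_\sigma$ is the sum of the leaves in $\sigma$, then $f=\max_\sigma P_\sigma$.

Without changing its shape, we can multiply a formula by a positive number, or compose it with an affine map. We can also add a constant, by passing it to one child of each $+$ node and to both children of each $\max$ node until it reaches the leaves.

\begin{proposition}\label{prop:dictionary}
$S(m,d)$ is the maximum of $R(f)$ over all formulas $f$ on $\reals^d$ with $m(f)\le m$. Moreover, each such $f$ yields a tree with $m(f)$ decisions, and a credal set with $d+1$ extreme points, that have at least $R(f)$ E-admissible strategies for a non-empty open set of rewards.
\end{proposition}

\begin{proof}
Given a non-degenerate pair, parametrize the affine hull of $\M$ by $\reals^d$, and replace each leaf $\lambda$ by $r_\lambda p(\ev(\lambda))$. This turns $T$ into a formula. Each E-admissible strategy is uniquely best at some point, and hence near that point, so these strategies give distinct pieces.

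Conversely, given $f$, pick a point in each region, and a $d$-simplex $\Delta$ containing these points. Let $\theta_0(x),\dots,\theta_d(x)$ be barycentric coordinates with respect to a larger simplex, so that they are positive on $\Delta$. Let $\Omega$ describe $|f|$ fair coins together with a state $i\in\{0,\dots,d\}$, all independent. Let $\M$ consist of the mass functions under which the state has distribution $\theta(x)$ for some $x\in\Delta$.

Turn each $\max$ node into a decision node, and each $+$ node into a chance node revealing a fresh coin. Replace a leaf $\ell$ that follows $j$ coins by a chance node revealing $i$, with rewards $r_i$ such that $2^{-j}\sum_ir_i\theta_i=\ell$. This is possible because the $\theta_i$ form a basis of the affine functions. The tree is consistent, and its strategies have the same values as those of $f$.

A strategy that is best at a picked point must have the piece at that point as its value. So, the sets of best strategies at the picked points are disjoint. A sufficiently small change of rewards can only shrink these sets, and so leaves at least $R(f)$ strategies E-admissible. By Lemma~\ref{lem:ties}, some such change is non-degenerate.
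\end{proof}

The following is known \cite{correa,hy,mrz}, and serves as our benchmark.

\begin{proposition}\label{prop:benchmark}
$S(m,1)=m+1$, and $S(m,d)\ge\sum_{j\le d}\binom mj$.
\end{proposition}

\begin{proof}
For the lower bounds, take $\sum_{i=1}^m\max(\ell_i,0)$, with the hyperplanes $\ell_i=0$ in general position. On the line, $R(f+g)\le R(f)+R(g)-1$ and $R(\max(f,g))\le R(f)+R(g)$, so $R(f)\le m(f)+1$ by induction.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

\subsection{Decision Nodes and Chance Nodes}

Each piece of a maximum is a piece of one of its terms, so
\begin{equation}\label{eq:max}
 R\bigl(\max(f_1,\dots,f_r)\bigr)\le\sum_{i=1}^rR(f_i).
\end{equation}
For sums, only $d$ terms matter at a time: by Lemma~\ref{lem:helly}, if $r\ge d$ then
\begin{equation}\label{eq:sum}
 R(f_1+\dots+f_r)\le\sum_{|J|=d}R\Bigl(\sum_{i\in J}f_i\Bigr),
\end{equation}
where $J$ ranges over subsets of $\{1,\dots,r\}$.

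Bounding each term on the right of Eq.~\eqref{eq:sum} by a product would raise the count to the power $d$ at every stage. Instead, we run the induction on sums of $d$ subtrees. The idea is easiest to see when the tree has regular stages.

\begin{proposition}\label{prop:stages}
Suppose that, before being made binary, $T$ has $h$ stages. Stage $i$ consists of decision nodes with at most $a_i$ arcs, followed by chance nodes with at most $b_i$ arcs. Let $n=\prod_ia_ib_i$. If $(T,\M)$ is non-degenerate and $\dim\M\le d$, then at most $e^{dh}n^d$ strategies are E-admissible.
\end{proposition}

\begin{proof}
A sum of at most $d$ subtrees starting at stage $i$ is a maximum of at most $a_i^d$ sums, each of at most $db_i$ subtrees starting at stage $i+1$. By Eqs.~\eqref{eq:max} and~\eqref{eq:sum}, stage $i$ therefore contributes a factor of at most $a_i^d\binom{db_i}{d}\le(ea_ib_i)^d$. A sum of leaves has one region.
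\end{proof}

\subsection{Arbitrary Trees}

For unbalanced trees, the number $n$ above can be exponential in $m$. We therefore cut the tree near its middle, using the device of Brent \cite{brent}.

\begin{lemma}\label{lem:split}
A formula $f$ with $m(f)=w\ge1$ computes the same function as
\[
 \max(a+g_1+g_2,\ b)\qquad\text{or}\qquad\max(a+g_1,\ a+g_2,\ b),
\]
where $b$ may be absent, and each of the formulas $a,b,g_1,g_2$ has at most $w/2$ $\max$ nodes. Also, $m(a)+m(g_1)+m(g_2)\le w$.
\end{lemma}

\begin{proof}
Let $g$ be a minimal subformula with $m(g)>w/2$. It is not a leaf, so it is the sum or the maximum of formulas $g_1$ and $g_2$ with $m(g_i)\le w/2$.

Walk from $g$ to the root, writing the current subformula as $\max(a+g,b)$. Initially, $a=0$ and $b$ is absent. On adding a sibling $h$, replace $a$ by $a+h$, and $b$, if present, by $b+h$. On taking the maximum with a sibling $h$, replace $b$ by $\max(b,h)$, or by $h$ if it was absent. At the root, both $m(a)$ and $m(b)$ are at most $w-m(g)<w/2$. Now expand $g$.
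\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
For all $1\le d\le m$,
\[
 S(m,d)\le(32m/d)^{d\log_210}\le(32m/d)^{3.33d}.
\]
\end{theorem}

\begin{proof}
For $i\ge0$, let $t_i=\min(d,2^{i+2})$. Let $R_i$ be the largest number of regions of a sum of formulas $f_1+\dots+f_t$ such that
\[
 t\le t_i,\qquad m(f_j)\le m/2^i\text{ for all }j,\qquad\sum_jm(f_j)\le m.
\]
By Proposition~\ref{prop:dictionary}, $S(m,d)\le R_0$. If $2^i>m$, then all terms are affine, so $R_i=1$. We show that
\begin{equation}\label{eq:recursion}
 R_i\le10^{t_i}R_{i+1}.
\end{equation}

Take a sum as above, and apply Lemma~\ref{lem:split} to each $f_j$ with $m(f_j)>m/2^{i+1}$. There are fewer than $2^{i+1}$ of these. Distributing $+$ over the outer maxima, we obtain a maximum of new sums, one for each way of choosing an argument from each outer maximum. Every new sum has at most $t+2\cdot2^{i+1}\le2^{i+3}$ terms. These terms have at most $m/2^{i+1}$ $\max$ nodes each, and at most $m$ in total.

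Apply Eq.~\eqref{eq:max}, and then apply Eq.~\eqref{eq:sum} to each new sum with more than $d$ terms. Every resulting sum has at most $t_{i+1}$ terms, and so at most $R_{i+1}$ regions. It is specified by choosing, for each $j$, an argument of the outer maximum and a subset of the terms of that argument. For the two forms in Lemma~\ref{lem:split}, there are at most $8+2$ and $4+4+2$ such choices, and for an $f_j$ that was not split there are two. This proves Eq.~\eqref{eq:recursion}.

Finally, we add up the $t_i$ over all $i$ with $2^i\le m$. Those with $2^{i+2}\le d$ contribute at most $2d$ together. The others have $d/4<2^i\le m$, so there are at most $\log_2(4m/d)+1$ of them, each equal to $d$. The total is at most $d\log_2(32m/d)$, as required.
\end{proof}

\begin{corollary}
Uniformly in $1\le d\le m$, we have $\log S(m,d)=\Theta(d\log(2m/d))$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:upper} with Proposition~\ref{prop:benchmark}, in which the sum is at least $\max\{2^d,(m/d)^d\}$.
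\end{proof}

\section{Lower Bounds}\label{sec:lower}

The proofs above lose a constant factor at every stage, compared with $m^d$. We now show that some accumulating loss is unavoidable.

We work in the plane, in three steps. First, we find a way to double the size of a formula while quadrupling the number of sides of a level set. Next, we show that every doubling leaves behind vertices, each of which causes four times as many crossings after every further doubling. This gives order $m^2\log m$. Finally, composition turns the logarithm into a power.

A \emph{kink} of a convex piecewise affine function on $\reals^2$ is a point where it is not differentiable. A \emph{vertex} is a point where three pieces with affinely independent gradients meet.

\subsection{Polygons}

A \emph{deformation} of a formula $F$ assigns an affine function $\ell'$ to each leaf $\ell$. Let $F^\eps$ be the formula with leaves $\ell+\eps\ell'$. Its strategies have values $P_\sigma+\eps P'_\sigma$, where $P'_\sigma=\sum_{\ell\in\sigma}\ell'$. We look for deformations that turn every side of a polygon about its midpoint, all in the same sense.

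\begin{definition}
A formula $F$ on $\reals^2$, with a deformation, is an \emph{$(n,\tau)$-ratchet} if $K=\{F\le0\}$ is a convex polygon with corners $v_1,\dots,v_n$ in cyclic order, and there are $n$ strategies, with values $P_1,\dots,P_n$, such that, taking indices modulo $n$:
\begin{enumerate}[label=(\alph*)]
\item each $P_j$ is non-constant and vanishes on the side $[v_j,v_{j+1}]$, and all remaining strategies are negative on $K$;
\item $|P'_j(v_j)+1|<\tau$ and $|P'_j(v_{j+1})-1|<\tau$ for all $j$.
\end{enumerate}
\end{definition}

Note that $P_j$ is negative at all points of $K$ outside its own side.

\begin{example}\label{ex:diamond}
Let $F_0(x,y)=\max(x,-x)+\max(y,-y)-1$, which has four leaves once the constant is absorbed. Assign $\pm y$ to the leaves $\pm x$, and $\mp x$ to the leaves $\pm y$. For signs $s$ and $t$, the strategy $P=sx+ty-1$ has $P'=sy-tx$, which runs from $-1$ to $1$ as its side is traversed anticlockwise. So, $F_0$ is a $(4,\tau)$-ratchet for every $\tau>0$.
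\end{example}

\begin{lemma}\label{lem:double}
Let $F$ be an $(n,\tau)$-ratchet with $\tau\le1/2$. For $\eps>0$, put
\[
 A=F^{\eps},\qquad B=F^{-\eps},\qquad\eta=2\eps/3,\qquad G=\max(A,0)+\max(B,0)-\eta.
\]
For all sufficiently small $\eps$:
\begin{enumerate}[label=(\roman*)]
\item\label{it:ratchet} $G$, with a suitable deformation, is a $(4n,6\tau)$-ratchet;
\item\label{it:vertices} $G$ has $2n$ distinct vertices at which $G>0$, and these tend to corners of $K$ as $\eps\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A_j=P_j+\eps P'_j$ and $B_j=P_j-\eps P'_j$. Near $v_{j+1}$, we have $P'_j>1/2$ and $P'_{j+1}<-1/2$, and so
\begin{equation}\label{eq:corner}
 B_j<A_j-\eps,\qquad A_{j+1}<B_{j+1}-\eps.
\end{equation}

\ref{it:ratchet}. Define $4n$ points by the equations in the middle column below. We will verify the last column, in which the common constant $-\eta$ is omitted.
\begin{center}
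\begin{tabular}{c|l|l}
 point & equations & best strategies of $G$\\ \hline
 $w_{j,1}$ & $A_j=0$, \ $B_j=\eta$ & $B_j$ and $A_j+B_j$\\
 $w_{j,2}$ & $A_j=\eta$, \ $B_j=0$ & $A_j+B_j$ and $A_j$\\
 $w_{j,3}$ & $A_j=\eta$, \ $B_{j+1}=0$ & $A_j$ and $A_j+B_{j+1}$\\
 $w_{j,4}$ & $A_j=0$, \ $B_{j+1}=\eta$ & $A_j+B_{j+1}$ and $B_{j+1}$
\end{tabular}
\end{center}

The first two systems say that $P_j=\eps/3$ and $P'_j=\mp1/3$. Along the $j$th side, $P'_j$ runs from below $-1/2$ to above $1/2$. So, these systems are non-singular, and their solutions tend to two distinct interior points of that side. The last two systems are non-singular for small $\eps$, as $P_j$ and $P_{j+1}$ have independent gradients, and their solutions tend to $v_{j+1}$. They differ in the value of $A_j$. Hence all $4n$ points are distinct.

At each point, the two functions in its equations are the unique best strategies of $A$ and of $B$. Indeed, strategies that are negative at the limit point cannot compete when $\eps$ is small. This leaves only $A_{j+1}$ and $B_j$ at $w_{j,3}$ and $w_{j,4}$, and by Eq.~\eqref{eq:corner} both are less than $\eta-\eps<0$ there. So, at each point, $(A,B)$ is $(0,\eta)$ or $(\eta,0)$. It follows that $G=0$, and that exactly the two listed strategies are best.

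Those two strategies have independent gradients, so each point is a corner of the convex polyhedral set $K^*=\{G\le0\}$. In the cyclic order $\dots,w_{j,1},w_{j,2},w_{j,3},w_{j,4},w_{j+1,1},\dots$, consecutive corners lie on a common supporting line, so they are the ends of a side. These $4n$ sides form a closed cycle, so $K^*$ is the polygon they bound. Any strategy not in the table is negative at all corners, and hence on $K^*$. This proves (a).

For (b), deform the subformulas $A$ and $B$ so that, for each strategy $\sigma$ of $F$,
\[
 A'_\sigma=3P'_\sigma-A_\sigma/\eta-1,\qquad B'_\sigma=3P'_\sigma+B_\sigma/\eta+1,
\]
where $A_\sigma=P_\sigma+\eps P'_\sigma$ and $B_\sigma=P_\sigma-\eps P'_\sigma$. This is possible, because the first two terms are sums over leaves, and the constants can be passed to the leaves as in Section~\ref{sec:value}. Assign zero to the two new leaves. On the sides of $K^*$, we obtain the following.
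\begin{center}
\begin{tabular}{l|l|l|c|c}
 strategy & side & deformation on that side & start & end\\ \hline
 $B_j$ & $[w_{j-1,4},w_{j,1}]$ & $3P'_j+2$ & $\approx-1$ & $1$\\
 $A_j+B_j$ & $[w_{j,1},w_{j,2}]$ & $6P'_j+(B_j-A_j)/\eta$ & $-1$ & $1$\\
 $A_j$ & $[w_{j,2},w_{j,3}]$ & $3P'_j-2$ & $-1$ & $\approx1$\\
 $A_j+B_{j+1}$ & $[w_{j,3},w_{j,4}]$ & $3P'_j+3P'_{j+1}+(B_{j+1}-A_j)/\eta$ & $\approx-1$ & $\approx1$
\end{tabular}
\end{center}
The exact entries use $P'_j=\mp1/3$. The approximate ones use $|P'_j-1|<\tau$ and $|P'_{j+1}+1|<\tau$ near $v_{j+1}$, so their errors are less than $6\tau$.

\ref{it:vertices}. Let $z_j$ solve $A_j=A_{j+1}=0$, and let $z^*_j$ solve $B_j=B_{j+1}=0$. Both tend to $v_{j+1}$. By Eq.~\eqref{eq:corner}, at $z_j$ we have $B_j<0$ and $B_{j+1}>\eps>\eta$. So, $z_j\ne z^*_j$, and near $z_j$,
\[
 G=\max(A_j,A_{j+1},0)+B_{j+1}-\eta.
\]
This is positive at $z_j$, and has a vertex there. Similarly, at $z^*_j$ we have $A_{j+1}<0$ and $A_j>\eta$, and near this point $G=A_j+\max(B_j,B_{j+1},0)-\eta$.
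\end{proof}

\subsection{Crossings}

Two slightly different copies of a function must have a common kink near each of its vertices. Lemma~\ref{lem:interlock} makes this precise, through a relation of \emph{interlocking} in an open set $D$. A function with a vertex in $D$ interlocks with itself there. Interlocking survives small perturbations, and it forces a common kink in $D$.

Call a subformula $H$ of $F$ \emph{visible} on a set if, throughout that set, at every $\max$ node above $H$ the child containing $H$ is strictly larger than the other child. On that set, $F$ is then $H$ plus a convex function. So, if $H$ is visible on an open set, its kinks in that set are kinks of $F$.

\begin{definition}
A \emph{cluster of order $k$} in a formula is an open disc $D$, together with $k$ pairwise disjoint subformulas $H_1,\dots,H_k$ that are visible on the closure of $D$, such that $H_r$ and $H_s$ interlock in $D$ for all $r$ and $s$, including $r=s$.
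\end{definition}

By compactness and Lemma~\ref{lem:interlock}, a cluster survives any sufficiently small change in the coefficients of the leaves.

\begin{lemma}\label{lem:clusters}
For every $L\ge1$, there is a formula $F_L$ with $6\cdot2^L-2$ leaves that has clusters on pairwise disjoint discs, the squares of whose orders add up to $2L\cdot4^L$.
\end{lemma}

\begin{proof}
For $i=0,\dots,L$, we construct a $(4^{i+1},6^{i-L})$-ratchet $F_i$ with $6\cdot2^i-2$ leaves. It will have clusters whose squared orders add up to $2i\cdot4^i$, on discs with disjoint closures, and $F_i$ will be positive on these closures. For $i=0$, take Example~\ref{ex:diamond}, with no clusters.

Given $F_i$ with $i<L$, let $F_{i+1}$ be the formula $G$ of Lemma~\ref{lem:double}. It has $2|F_i|+2$ leaves; absorbing $-\eta$ into the leaves affects neither visibility nor interlocking. For small $\eps$, both $A$ and $B$ exceed $\eta$ on all the closed discs, so there they are visible and $G$ is positive. Consider a cluster of order $k$ in $F_i$. Each $H_r$ has one copy in $A$ and one in $B$, and both tend to $H_r$ as $\eps\to0$. So, for small $\eps$, the copies form a cluster of order $2k$ in $G$.

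The $2\cdot4^{i+1}$ vertices in Lemma~\ref{lem:double}\ref{it:vertices} tend to points where $F_i=0$, so for small $\eps$ they lie outside the closed discs. A sufficiently small disc around each of them, with $G$ itself as subformula, is a new cluster of order one. The squared orders now add up to $4\cdot2i\cdot4^i+2\cdot4^{i+1}=2(i+1)4^{i+1}$.
\end{proof}

A \emph{crossing} of $f$ and $g$ is a point near which $f-\max(a,0)$ and $g-\max(b,0)$ are affine, for some affine $a$ and $b$ that vanish at the point and have independent gradients.

\begin{proposition}\label{prop:crossings}
For every $L\ge1$, there are two formulas, each with $6\cdot2^L-2$ leaves, that have at least $2L\cdot4^L$ crossings.
\end{proposition}

\begin{proof}
The kinks of a subformula lie on finitely many lines $P_\sigma=P_\rho$, where $\sigma$ and $\rho$ are strategies of that subformula with different gradients. The offset of such a line is a non-constant affine function of the constant terms of that subformula's leaves. So, after a small generic change in the constant terms of $F_L$, no two disjoint subformulas share a line. Call the result $f$; it has the same clusters as $F_L$.

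Let $\mathcal{L}$ be a finite set of lines covering the kinks of $f$. Let $E$ be the finite set consisting of the vertices of $f$ and the common kinks of pairs of disjoint subformulas. Choose a small vector $t$ such that $E+t$ and $E-t$ miss all lines of $\mathcal{L}$, and translation by $t$ takes no line of $\mathcal{L}$ to a line of $\mathcal{L}$. This excludes only a finite union of lines. Put $g(x)=f(x-t)$.

At a common kink $x$ of $f$ and $g$, neither $x$ nor $x-t$ is in $E$. So, near $x$, each of $f$ and $g$ has exactly two pieces, and the two lines of kinks are different. Hence every common kink is a crossing.

Take a cluster $(D,H_1,\dots,H_k)$ of $f$. For small $t$, each $H_s(\cdot-t)$ is visible in $g$ on $D$, and interlocks in $D$ with each $H_r$. So, $H_r$ and $H_s(\cdot-t)$ have a common kink $x_{rs}\in D$, which by visibility is a common kink of $f$ and $g$. Since $x_{rs}\notin E$, this point determines $r$, and since $x_{rs}-t\notin E$, it determines $s$. So, $D$ contains at least $k^2$ crossings. Now sum over the discs of Lemma~\ref{lem:clusters}.
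\end{proof}

\subsection{Composition}

Composing piecewise affine maps multiplies their numbers of preimages, and the composite can again be written with differences of convex functions. Both ideas are familiar from neural networks \cite{mpcb,znl}. A tree cannot reuse a subtree, so we must keep track of the size.

A \emph{system} is a map $\Phi=(f_1-f_2,f_3-f_4)$ from $\reals^2$ to itself, given by four formulas. Its size is $|\Phi|=\sum_i|f_i|$. A zero of $\Phi$ is \emph{simple} if, near it, all $f_i$ are affine and $\Phi$ is invertible. Let $Z(\Phi)$ be the number of simple zeros.

\begin{lemma}\label{lem:systems}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item\label{it:in} If formulas $f$ and $g$ have $N$ crossings, then some system of size $3|f|+3|g|$ has at least $4N$ simple zeros.
\item\label{it:compose} For any systems $\Phi$ and $\Psi$, some system of size $|\Phi||\Psi|$ has at least $Z(\Phi)Z(\Psi)$ simple zeros.
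\item\label{it:out} For any system $\Phi$, some formula with $|\Phi|$ leaves has at least $Z(\Phi)$ regions.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{it:in}. Fix a direction parallel to none of the lines $a=0$ and $b=0$ of the crossings, and let $h$ be a short vector in that direction. At a given crossing, put $\alpha=|\nabla a\cdot h|>0$ and $\beta=|\nabla b\cdot h|>0$. In a fixed neighbourhood of the crossing, for short $h$,
\[
 f(x+h)+f(x-h)-2f(x)=\max(\alpha-|a(x)|,0),
\]
and likewise for $g$. Choose $\delta>0$ below all the $\alpha$ and $\beta$, and let
\[
 f_1=f(\cdot+h)+f(\cdot-h),\quad f_2=2f+\delta,\quad f_3=g(\cdot+h)+g(\cdot-h),\quad f_4=2g+\delta.
\]
The four points where $|a|=\alpha-\delta$ and $|b|=\beta-\delta$ lie within $O(|h|)$ of the crossing, and are zeros. They are simple, because there $a\notin\{0,\pm\alpha\}$ and $b\notin\{0,\pm\beta\}$, and the two coordinates have gradients $\pm\nabla a$ and $\pm\nabla b$.

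\ref{it:compose}. For a small enough disc $V$ about the origin, the simple zeros of $\Phi$ have disjoint neighbourhoods, on each of which the $f_i$ are affine and $\Phi$ is a bijection onto $V$. Rescale the argument of $\Psi$ so that its simple zeros lie in $V$.

Let $W=f_1+f_2+f_3+f_4$. We claim that, for any formula $H$ and all large $C$, the function $H\circ\Phi+CW$ is computed by a formula with $|H||\Phi|$ leaves. If $H$ is a leaf, this function is a constant plus a positive combination of the $f_i$. At a $\max$ node, use the same $C$ for both children. At a $+$ node, use $C/2$ for each.

Apply the claim, with a common $C$, to the four formulas of $\Psi$. The terms $CW$ cancel in the differences, so $\Psi\circ\Phi$ is a system of size $|\Phi||\Psi|$. It has $Z(\Psi)$ simple zeros in each of the $Z(\Phi)$ neighbourhoods.

\ref{it:out}. Take $\max(f_1,f_2)+\max(f_3,f_4)$. Near a simple zero, it has four regions, separated by two crossing lines. Choose a linear function that is constant on none of these finitely many lines. Each simple zero is its unique minimizer over the closure of one of the four regions: this holds locally, and hence globally by convexity. So, distinct zeros give distinct regions.
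\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $c>0$ such that $S(m,2)\ge(cm)^{2.003}$ for all $m$, and
\[
 S(m,d)\ge(cm/d)^{1.001d}\qquad\text{for all }2\le d\le m.
\]
\end{theorem}

\begin{proof}
Let $L=324$ and $s=36\cdot2^L$, so $s<2^{330}$. By Proposition~\ref{prop:crossings} and Lemma~\ref{lem:systems}\ref{it:in}, there is a system of size at most $s$ whose number of simple zeros is at least
\[
 8L\cdot4^L=2s^2>s^{2+1/330}>s^{2.003}.
\]
By Lemma~\ref{lem:systems}\ref{it:compose} and~\ref{it:out}, for every $k\ge0$ there is a formula with at most $s^k$ leaves and at least $s^{2.003k}$ regions. A formula has fewer $\max$ nodes than leaves. So, taking $s^k\le m<s^{k+1}$, Proposition~\ref{prop:dictionary} gives $S(m,2)\ge(m/s)^{2.003}$.

Let $c=1/(2s)$. For the second claim, we may assume $cm/d\ge1$. Split the $d$ variables into $\lfloor d/2\rfloor$ pairs, and a single variable if $d$ is odd. On each block, take a formula with at most $\lfloor m/d\rfloor$ $\max$ nodes and as many regions as possible, and add these formulas. The numbers of regions multiply. Since $\lfloor m/d\rfloor\ge m/(2d)$, the planar bound and Proposition~\ref{prop:benchmark} give
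\[
 S(m,d)\ge(cm/d)^{d+0.003\lfloor d/2\rfloor}.
\]
Finally, $\lfloor d/2\rfloor\ge d/3$.
\end{proof}

By Proposition~\ref{prop:dictionary}, these examples do not rely on ties. They also need very little imprecision: all chance nodes are fair coins, except for one uncertain state that is revealed after the last decision.

\section{Application to Backward Induction}\label{sec:application}

\subsection{E-admissibility}

Suppose that $\M$ is given as the convex hull of $k\ge2$ mass functions, that all data are rational, and that $m=m(T)\ge2$. Put $S=S(m,k-1)$. By Theorem~\ref{thm:upper}, or by $S\le2^m$ when $k-1>m$, we have $S=m^{O(k)}$.

\begin{corollary}\label{cor:time}
If $(T,\M)$ is non-degenerate, then normal form backward induction on the binary tree $T$ lists all E-admissible strategies in time $m^{O(k)}$ times a polynomial in the length of the input.
\end{corollary}

\begin{proof}
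At most $S$ strategies are retained at each node, so there are at most $2S$ candidates at a decision node, and at most $S^2$ at a chance node. Testing a candidate against the others is a linear program in the $k$ mixture weights, whose coefficients have polynomial length.
\end{proof}

Binary chance nodes matter here: the branches of a large chance node must be combined one at a time, discarding strategies after each step.

With ties, the solution may be too long to list, but it still has a short description.

\begin{corollary}\label{cor:ties}
For fixed $k$ and arbitrary rational rewards, one can find in polynomial time a finite set $\M_0\subseteq\M$ such that a strategy is E-admissible if and only if it is best under some $p\in\M_0$.
\end{corollary}

\begin{proof}
View $T$ as a formula $f$ in the mixture weights $\theta$, which range over a $(k-1)$-simplex $\Delta$. At each node, keep one candidate from each group with identical value functions, and then retain those that are uniquely best somewhere on $\Delta$. This does not change their maximum on $\Delta$. The retained values are distinct pieces of the subformula, so there are at most $S$ of them, by Proposition~\ref{prop:dictionary}.

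At the root, we have a description of the $k$-dimensional polyhedron
\[
 Q=\{(\theta,t)\colon\theta\in\Delta,\ t\ge f(\theta)\}
\]
by at most $S+k$ inequalities. Its extreme points can be found by solving at most $(S+k)^k$ linear systems. Let $\M_0$ consist of the corresponding mixtures. A strategy $\sigma$ is E-admissible exactly when the inequality $t\ge P_\sigma(\theta)$, which holds on $Q$, is tight somewhere on $Q$. Since $Q$ contains no line, it is then tight at an extreme point.
\end{proof}

\subsection{Maximality and Interval Dominance}

Bounded dimension is of no help for maximality. The following adapts Hansen's example for paths with two criteria \cite{hansen}.

\begin{example}
Apply the construction of Proposition~\ref{prop:dictionary} to $\sum_{i=1}^m\max(2^ix,0)$, with $\Delta=[-1,1]$. The credal set has two extreme points, and the values of the $2^m$ strategies are distinct multiples of $x$. The difference of any two is positive at one end of $\Delta$ and negative at the other, and this persists under small changes of the rewards. After a small non-degenerate change, all $2^m$ strategies are maximal, while at most $m+1$ are E-admissible.
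\end{example}

Backward induction with interval dominance retains every maximal strategy \cite[Sec.~5.3]{ht}, so it too must store $2^m$ strategies here.

\section{Conclusion}\label{sec:conclusion}

Backward induction is exact for both maximality and E-admissibility, but its cost under the two criteria is very different. Under maximality, a one-dimensional credal set can already force exponential storage. Under E-admissibility, Theorem~\ref{thm:upper} makes the storage polynomial in every fixed dimension, however deep the tree and however wide the probability intervals. Theorem~\ref{thm:lower} shows that, from dimension two on, sequential problems have a strictly larger exponent than problems with one round of decisions.

Both theorems are statements about formulas. So, they also bound the number of pieces of the shortest path length in a series-parallel graph with $d$ parameters. Applied to support functions, Theorem~\ref{thm:upper} gives a polynomial version, for shadows of any fixed dimension, of the planar bound for monotone formulas in \cite{hy}.

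We have determined the exponent only up to a constant factor. For $d=2$, it lies between $2.003$ and $6.65$, and we do not expect either value to be sharp. The constant $c$ is tiny, so Theorem~\ref{thm:lower} rules out a bound of order $m^d$ without saying anything about trees of practical size. For regular trees with few stages, Proposition~\ref{prop:stages} is the better guide.

Finally, small dimension is a real restriction. If the subject gives separate probability intervals at every chance node, then $d$ grows with the tree, and by Proposition~\ref{prop:benchmark} no bound in terms of $m$ and $d$ alone can then be polynomial.

\appendix
\numberwithin{lemma}{section}

\section{Results for Piecewise Affine Functions}

The two lemmas below do not involve trees, and rest on standard arguments. Throughout, every function is a maximum of finitely many affine functions.

The first lemma is an inequality version of the counting identities in \cite{weibel,mrz}, and needs no general position. The proof uses the lexicographic form of Helly's theorem, as in \cite[Sec.~8.1]{matousek}.

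\begin{lemma}\label{lem:helly}
For functions $f_1,\dots,f_r$ on $\reals^d$ with $r\ge d\ge1$,
\[
 R(f_1+\dots+f_r)\le\sum_{|J|=d}R\Bigl(\sum_{i\in J}f_i\Bigr).
\]
\end{lemma}

\begin{proof}
A sum of convex functions is affine on an open convex set exactly when every term is. So, the regions of a sum are the non-empty intersections of regions of its terms.

Mark one point in each region of $f_1+\dots+f_r$. For a region $C$ of any $f_i$, let $\widehat C\subseteq C$ be the convex hull of the marked points in $C$. Take a region $D=C_1\cap\dots\cap C_r$ of the sum, and let $y\in D$ be the lexicographically smallest point of the non-empty compact set $\widehat C_1\cap\dots\cap\widehat C_r$.

The set $Y$ of points lexicographically smaller than $y$ is convex, and $Y,\widehat C_1,\dots,\widehat C_r$ have no common point. By Helly's theorem, some $d+1$ of these sets have no common point, and $Y$ must be among them. So, for some $J$ with $|J|=d$, the point $y$ is the lexicographic minimum of $\bigcap_{i\in J}\widehat C_i$.

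The set $J$ and the region $\bigcap_{i\in J}C_i$ of $\sum_{i\in J}f_i$ determine the $C_i$ for $i\in J$. Hence they determine $y$, and so $D$.
\end{proof}

The second lemma is a local form of the stable intersection of tropical curves. For a function $f$ on $\reals^2$, the Monge--Amp\`ere measure $\MA(f)$ gives each point $x$ a mass equal to the area of the subdifferential $\partial f(x)$. This mass is positive exactly at the finitely many vertices of $f$. We use its weak continuity \cite[Lemma~1.2.3]{gutierrez}: if convex functions $f_n$ tend to $f$ uniformly on compact sets, then $\int\varphi\,d\MA(f_n)\to\int\varphi\,d\MA(f)$ for every continuous $\varphi$ of compact support.

Put
\[
 \mu(f,g)=\MA(f+g)-\MA(f)-\MA(g).
\]
Since $\partial(f+g)(x)=\partial f(x)+\partial g(x)$, this measure is non-negative, by the Brunn--Minkowski inequality. We say that $f$ and $g$ \emph{interlock} in an open set $D$ if $\mu(f,g)(D)>0$.

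\begin{lemma}\label{lem:interlock}
Let $D\subseteq\reals^2$ be open.
\begin{enumerate}[label=(\roman*)]
\item If $f$ has a vertex in $D$, then $f$ interlocks with itself in $D$.
\item If $f$ and $g$ interlock in $D$, then they have a common kink in $D$.
\item If $f$ and $g$ interlock in $D$, and $f_n\to f$ and $g_n\to g$ uniformly on compact sets, then $f_n$ and $g_n$ interlock in $D$ for all large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). Since $\MA(2f)=4\MA(f)$, we have $\mu(f,f)=2\MA(f)$.

(ii). If $f$ is differentiable at $x$, then $\partial f(x)$ is a point, and $\partial(f+g)(x)$ is a translate of $\partial g(x)$. So, $\mu(f,g)$ has no mass at $x$. The same holds if $g$ is differentiable at $x$.

(iii). Take a continuous $\varphi\ge0$, with compact support in $D$, such that $\int\varphi\,d\mu(f,g)>0$. Weak continuity, applied to $f_n$, $g_n$, and $f_n+g_n$, shows that $\int\varphi\,d\mu(f_n,g_n)>0$ for all large $n$.
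\end{proof}

\end{document}
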